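\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,a4wide,xcolor,framed}
\usepackage[colorlinks,citecolor=purple,linkcolor=blue]{hyperref}
\colorlet{shadecolor}{gray!25}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Pe}{\mathcal{P}}
\newcommand{\Se}{\mathcal{S}}
\newcommand{\Fe}{\mathcal{F}}
\newcommand{\Ze}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqlaw}{\stackrel{\mathcal{L}}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Sum-independence structures in directed polymers]{Sum-independence structures in directed polymers, and how far they go}
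\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Barhoumi-Andr\'eani wrote the free energy of the continuum random polymer at one point, shifted by an independent Gumbel variable, as a maximum of independent random variables. We ask whether the partition function itself is a \emph{sum} of independent random variables, and at how many points simultaneously.

We prove that any two values of the solution of the one-dimensional multiplicative stochastic heat equation, started from a deterministic positive measure with finite heat flow, form an infinitely divisible vector. The same holds for any two partition functions of a polymer on a finite acyclic graph whose weights are independent generalised gamma convolutions, for instance gamma, inverse gamma or lognormal variables. Both results come from a description of the joint Laplace transforms as limits of negative powers of stable polynomials.

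In this generality, two cannot be replaced by three. We give counterexamples on a graph with three vertices and, at every time, for the stochastic heat equation started from two Dirac masses. For a single Dirac mass, we show that infinite divisibility fails for some four points at every time, and that the profile on an interval is not a sum of two independent non-deterministic processes. The case of three points and a single Dirac mass is left open.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{Sec:Intro}

\subsection{Motivations}

Let $\xi$ be a space-time white noise and let $p_t(x) := (2\pi t)^{-1/2}e^{-x^2/2t}$. Call a deterministic positive measure $\mu\neq 0$ on $\Rr$ \emph{admissible} if $p_t*\mu(x)<\infty$ for all $t>0$ and $x\in\Rr$. We denote by $\Ze_\mu$ the solution of the stochastic heat equation (SHE)
\begin{align}\label{Eq:SHE}
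\partial_t\Ze_\mu=\tfrac12\partial_x^2\Ze_\mu+\Ze_\mu\,\xi,\qquad \Ze_\mu(0,\cdot)=\mu .
\end{align}
Its logarithm is the Hopf-Cole solution of the KPZ equation. The choice $\mu=\delta_0$ gives the partition function of the continuum random polymer.

Several variables of this universality class hide a family of independent ones:
\begin{enumerate}
\item Barhoumi-Andr\'eani \cite{BA} wrote the $GU\!E$ and $GO\!E$ Tracy-Widom variables, the largest eigenvalue of the $GU\!E$ and the largest part of a symmetric Schur measure as maxima of independent random variables. He calls such an identity in law a \emph{max-independence structure}.

\item He gave such a structure for $\log\Ze_{\delta_0}(t,0)+G$, where $G$ is an independent standard Gumbel variable \cite[\S~2.3]{BA}. It is read off a Fredholm determinant, and is thus tied to one point and to the Dirac initial condition.

\item Nikeghbali \cite[thm.~1.1]{Nik} proved, for $\beta$-ensembles and for the $\mathrm{Airy}_\beta$ process, that each eigenvalue taken separately has the law of an order statistic of one independent family.
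\end{enumerate}

In \cite[\S~1.2.1]{BA}, max-independence is presented as the tropical form of \emph{sum-independence}. For polymers, the link between the two is exact. If $Z\in(0,\infty)^n$ is a random vector and $G_1,\dots,G_n$ are i.i.d.\ standard Gumbel variables independent of $Z$, set $H(Z):=(\log Z_i+G_i)_{i\le n}$. Then
\begin{align}\label{Eq:Gumbel}
\Pp\big(H(Z)_i\le -s_i\ \text{ for all } i\big)=\Ee\exp\Big(-\sum_i e^{s_i}Z_i\Big).
\end{align}
Hence a decomposition of $Z$ into a sum of independent positive vectors gives a decomposition of $H(Z)$ into a coordinatewise maximum of independent vectors. In particular, if $Z$ is infinitely divisible, then $H(Z)$ is \emph{max-infinitely divisible} \cite{BR}: for every $m$, it is in law the maximum of $m$ i.i.d.\ vectors. This last property is automatic for $n=1$, but not for $n\ge2$.

\begin{question}\label{Q:Sum}
Does the partition function itself have a sum-independence structure? Can it hold at several points at once, and for other initial conditions?
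\end{question}

Our first result answers question~\ref{Q:Sum} at two points.

\begin{shaded}
\begin{theorem}[Sum-independence structure in the SHE at two points]\label{Thm:SHE}
Let $\mu$ be admissible, $t,t'>0$ and $x,x'\in\Rr$. For every $m\ge1$, there are i.i.d.\ random vectors $(Y_k,Y_k')\in(0,\infty)^2$ such that
\begin{align*}
\boxed{\big(\Ze_\mu(t,x),\,\Ze_\mu(t',x')\big)\eqlaw\sum_{k=1}^m (Y_k,Y'_k)}
\end{align*}
\end{theorem}
\end{shaded}

Unlike the variables of \cite{BA}, the summands are not given by explicit formulas.

\subsection{Sum-independence structures on graphs}

\subsubsection{The structure before the scaling limit}

Theorem~\ref{Thm:SHE} uses neither integrability nor planarity. Number the vertices of a finite directed acyclic graph $1,\dots,n$, so that the edges go upwards. Given constants $a_{ij}\ge0$, $b_j\ge0$ and independent weights $\omega_j\ge0$, the \emph{polymer partition functions} are defined by
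\begin{align}\label{Def:Polymer}
Z_j:=\omega_j\Big(b_j+\sum_{i<j}a_{ij}Z_i\Big),\qquad 1\le j\le n .
\end{align}
Random weights on edges are covered by subdividing the edges.

A \emph{generalised gamma convolution} (GGC) is a limit in law of finite sums of independent gamma variables with arbitrary shapes and scales. Positive constants and gamma, inverse gamma and lognormal variables are GGCs \cite{Thorin,BonBook}. A non-zero polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part.

\begin{shaded}
\begin{theorem}[Laplace transforms of polymers]\label{Thm:Stable}
Let $Z=(Z_1,\dots,Z_n)$ be given by \eqref{Def:Polymer} with independent GGC weights, or let $Z=(\Ze_\mu(t_i,x_i))_{i\le n}$ with $\mu$ admissible and $t_i>0$. There are $c_k>0$ and stable polynomials $P_k$, with non-negative coefficients and $P_k(0)=1$, such that
\begin{align}\label{Eq:Stable}
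\boxed{\Ee\, e^{-\langle u,Z\rangle}=\lim_{k\to\infty}P_k(u)^{-c_k}}\qquad u\in[0,\infty)^n .
\end{align}
Moreover, every pair $(Z_i,Z_j)$ is infinitely divisible.
\end{theorem}
\end{shaded}

This applies to the log-gamma polymer, and to the lattice polymer with Gaussian disorder in any dimension and at any positive temperature.

\subsubsection{Previous instances in the literature}

Thorin \cite{Thorin} proved that the lognormal law is infinitely divisible by showing that it is a GGC. Bondesson \cite{Bon} proved that a product of independent GGCs is a GGC, which covers a single partition function on a series-parallel graph. For recent work on powers of GGCs, see \cite{WY}. These results, like those of \cite{BA,Nik} recalled above, concern one real random variable at a time. Our subject is the joint law, and we know of no earlier result on the joint infinite divisibility of polymer partition functions.

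Negative powers of stable polynomials were studied by Scott and Sokal \cite{SS}. In three or more variables, they need not be Laplace transforms. In two variables they are, by the theorems of Helton-Vinnikov \cite{HV} and Stahl \cite{Stahl}. The main step is therefore \eqref{Eq:Stable}. Its proof combines two known ideas. The first is the parametrisation by quantiles used in transport proofs of the Pr\'ekopa-Leindler inequality (see \cite{McCann}). The second is the link between the coefficients of a stable polynomial and its capacity, in the sense of Gurvits \cite{Gurvits}.

\subsection{Beyond two points}

Since \eqref{Eq:Stable} holds in every dimension, one is led to the

\begin{question}\label{Q:More}
Does the sum-independence structure, or at least its tropical consequence, extend to more than two points?
\end{question}

\begin{shaded}
\begin{theorem}[Failure at three and four points]\label{Thm:Failure}
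In each of the following cases, $H(Z)$ is not max-infinitely divisible, so that $Z$ is not infinitely divisible.
\begin{enumerate}
\item[(a)] $Z=(\omega_1,\,\omega_2,\,\omega_3(\omega_1+\omega_2))$, for any independent, positive and non-constant weights.
\item[(b)] $Z=(\Ze_{\delta_{-1}+\delta_1}(t,x_i))_{i\le3}$, for any $t>0$ and suitable $x_1<x_2<x_3$.
\item[(c)] $Z=(\Ze_{\delta_0}(t,x_i))_{i\le4}$, for any $t>0$ and suitable $x_1<x_2<x_3<x_4$.
\end{enumerate}
\end{theorem}
\end{shaded}

By (a) and (b), pairs cannot be replaced by triples in theorems~\ref{Thm:SHE} and~\ref{Thm:Stable}. Case (c) is the setting of \cite{BA}. There, we show that max-infinite divisibility at all quadruples of points would force the lower tail of the KPZ equation to have exponent at least $3$. At a fixed time, this exponent is $5/2$ \cite{CG}.

Theorem~\ref{Thm:Failure} leaves room for decompositions with few summands, or with summands of different laws. For the profile on an interval, no decomposition into a sum survives.

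\begin{shaded}
\begin{theorem}[The profile is indecomposable]\label{Thm:Indec}
Let $t>0$ and let $I$ be a non-empty open interval. Let $X$ and $Y$ be independent real processes indexed by $I$, such that $X+Y$ has the same finite-dimensional laws as $(\Ze_{\delta_0}(t,x))_{x\in I}$. Then $X$ or $Y$ is deterministic.
\end{theorem}
\end{shaded}

\subsection{Organisation of the paper}

\begin{itemize}
\item Section~\ref{Sec:Stable} establishes the representation \eqref{Eq:Stable}.
\item Section~\ref{Sec:Two} deduces infinite divisibility at two points.
\item Section~\ref{Sec:Failure} constructs the counterexamples of theorem~\ref{Thm:Failure}.
\item Section~\ref{Sec:Indec} proves theorem~\ref{Thm:Indec} and states the case left open.
\item Annexes~\ref{Annex:Stable} and~\ref{Annex:SHE} list the published results that we use, labelled (A1)--(A3) and (B1)--(B5).
\end{itemize}

\section{Polymers and stable polynomials}\label{Sec:Stable}

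\subsection{Prerequisites}

The \emph{Laplace exponent} of a random vector $Z\in[0,\infty)^n$ is $\Lambda_Z(u):=-\log\Ee\,e^{-\langle u,Z\rangle}$. It is continuous, non-negative and non-decreasing on $[0,\infty)^n$.

\begin{definition}
Let $\Pe_n$ be the set of finite pointwise limits on $(0,\infty)^n$ of sequences $c_k\log P_k$, where $c_k>0$ and $P_k$ is stable with non-negative coefficients. We write $Z\in\Se$ if $\Lambda_Z\in\Pe_n$.
\end{definition}

The logarithm of a polynomial with non-negative coefficients is convex in the variables $\log u_i$. Pointwise convergence in $\Pe_n$ is therefore locally uniform, and a diagonal argument shows that $\Pe_n$ is closed under finite pointwise limits. It is also closed under the addition of real constants. The $c_k$ can always be taken rational.

\begin{lemma}[Elementary properties of $\Se$]\label{Lemma:Elementary}
The class $\Se$ contains the deterministic vectors. It is closed under convergence in law and under $Z\mapsto AZ$, for any rectangular matrix $A$ with non-negative entries. Every $Z\in\Se$ satisfies \eqref{Eq:Stable}.
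\end{lemma}

\begin{proof}
For a deterministic $z$, one has $\langle u,z\rangle=\lim_k k\log(1+\langle u,z\rangle/k)$. Convergence in law implies pointwise convergence of the exponents. Next, $\Lambda_{AZ}(u)=\Lambda_Z(A^Tu)$. If $A$ has positive entries, $P(A^Tu)$ is stable whenever $P$ is, and the general case follows by taking limits.

Last, let $\Lambda_Z=\lim c_k\log P_k$ and $\mathbf 1:=(1,\dots,1)$. For $\eps>0$, the polynomials $P_k(u+\eps\mathbf 1)/P_k(\eps\mathbf 1)$ are stable, have non-negative coefficients and equal $1$ at $0$. Their logarithms, multiplied by $c_k$, converge to $\Lambda_Z(u+\eps\mathbf 1)-\Lambda_Z(\eps\mathbf 1)$ locally uniformly on $[0,\infty)^n$. Let $\eps\to0$ along a diagonal sequence.
\end{proof}

The next two lemmas turn an integral into an infimum, and an infimum into a coefficient. For $d\in(0,\infty)^M$, we write throughout $y_j:=d_1+\dots+d_j$.

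\begin{lemma}[An integral as an infimum]\label{Lemma:Quantile}
Let $f:(0,\infty)\to\Rr$ be continuous and non-decreasing, with $J:=\int_0^\infty e^{-f}<\infty$. Then
\begin{align*}
-\log J=\lim_{M\to\infty}\ \inf_{d\in(0,\infty)^M}\ \frac1M\sum_{j=1}^M\big(f(y_j)-\log(Md_j)\big).
\end{align*}
\end{lemma}

\begin{proof}
By the arithmetic-geometric mean inequality and the monotonicity of $f$,
\begin{align*}
\Big(\prod_j Md_je^{-f(y_j)}\Big)^{1/M}\le\sum_jd_je^{-f(y_j)}\le J .
\end{align*}
So each infimum is at least $-\log J$.

Conversely, fix $0<\delta<R$ and set $J':=\int_\delta^Re^{-f}$. Choose $\delta=y_1<\dots<y_M=R$ so that $e^{-f}$ has integral $J'/(M-1)$ on each $[y_{j-1},y_j]$. Then $Md_j\ge J'e^{f(y_{j-1})}$ for $j\ge2$, and the sum telescopes:
\begin{align*}
\sum_j\big(f(y_j)-\log(Md_j)\big)\le f(R)-\log(M\delta)-(M-1)\log J'.
\end{align*}
Divide by $M$ and let $M\to\infty$, then let $\delta\to0$ and $R\to\infty$.
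\end{proof}

We write $[d^\kappa]Q$ for the coefficient of $d^\kappa$ in $Q$. The following is a standard local form of Cram\'er's theorem.

\begin{lemma}[An infimum as a coefficient]\label{Lemma:Capacity}
Let $Q(d)=\sum_\gamma q_\gamma d^\gamma$ be a non-zero polynomial with non-negative coefficients, and let $\kappa\in\Nn^M$. Suppose that $C:=\inf_{d\in(0,\infty)^M}Q(d)/d^\kappa$ is attained. Then
\begin{align*}
\frac1r\log\,[d^{r\kappa}]\,Q^r\longrightarrow\log C\qquad\text{as $r\to\infty$ along the factorials.}
\end{align*}
\end{lemma}

\begin{proof}
Let $d_*$ be a minimiser. By the first order condition, the probability vector $\pi_\gamma:=q_\gamma d_*^\gamma/Q(d_*)$ has mean $\kappa$. If $\gamma_1,\gamma_2,\dots$ are i.i.d.\ with law $\pi$, then
\begin{align*}
[d^{r\kappa}]\,Q^r=C^r\,\Pp(\gamma_1+\dots+\gamma_r=r\kappa)\le C^r .
\end{align*}
The probability vectors on the support of $\pi$ with mean $\kappa$ form a rational polytope. It thus contains rational points $\pi'$ arbitrarily close to $\pi$. When $r$ is a large factorial, $r\pi'$ has integer entries. By Stirling's formula, the empirical measure of $\gamma_1,\dots,\gamma_r$ then equals $\pi'$ with probability $\exp\big(-r\sum_\gamma\pi'_\gamma\log(\pi'_\gamma/\pi_\gamma)+O(\log r)\big)$. On this event the sum equals $r\kappa$. Let $r\to\infty$, then $\pi'\to\pi$.
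\end{proof}

\subsection{Multiplication by a gamma variable}

\begin{shaded}
\begin{lemma}[Multiplying one coordinate]\label{Lemma:Gamma}
If $Z\in\Se$ and $\omega$ is a GGC independent of $Z$, then $(\omega Z_1,Z_2,\dots,Z_n)\in\Se$.
\end{lemma}
\end{shaded}

\begin{proof}
Suppose first that $\omega$ is a standard gamma variable of rational shape $\alpha\in(0,1]$. Write $u=(u_1,u')\in(0,\infty)^n$. The new Laplace exponent is
\begin{align*}
\log\Gamma(\alpha)-\log\int_0^\infty e^{-f_u(y)}dy,\qquad f_u(y):=y+(1-\alpha)\log y+\Lambda_Z(u_1y,u').
\end{align*}
The function $f_u$ is non-decreasing. By lemma~\ref{Lemma:Quantile}, it is enough to show, for each $M$, that $\Pe_n$ contains
\begin{align*}
\Psi(u):=\inf_d g(d;u),\qquad g(d;u):=\sum_{j=1}^M\big(f_u(y_j)-\log d_j\big).
\end{align*}

\emph{Step 1: polynomial approximation.} Write $\Lambda_Z=\lim c_k\log P_k$ with rational $c_k$. Define $g_k$ and $\Psi_k$ like $g$ and $\Psi$, with $f_u(y)$ replaced by
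\begin{align*}
k\log(1+y/k)+(1-\alpha)\log y+c_k\log P_k(u_1y,u').
\end{align*}
As functions of $(\log d_j)_j\in\Rr^M$, the $g_k(\cdot\,;u)$ are convex. They converge to $g(\cdot\,;u)$ pointwise, hence locally uniformly. The limit tends to $+\infty$ at infinity, because $y_j\ge d_j$ and $\Lambda_Z\ge0$ give
\begin{align*}
g(d;u)\ge\sum_j(d_j-\alpha\log d_j).
\end{align*}
Take a ball centred at a minimiser of $g(\cdot\,;u)$ on whose boundary $g>\Psi(u)+1$. By convexity, for large $k$, the function $g_k(\cdot\,;u)$ tends to $+\infty$ at infinity and attains its minimum in this ball. Hence $\Psi_k(u)\to\Psi(u)$.

For fixed $k$, changing $u$ changes $g_k$ by a bounded function of $d$. Indeed, the polynomials $y\mapsto P_k(u_1y,u')$ all have the same monomials. So there is $k_0$ such that, for $k\ge k_0$, the infimum $\Psi_k(u)$ is attained for \emph{every} $u$. It remains to prove that $\Psi_k\in\Pe_n$ for such $k$.

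\emph{Step 2: extraction of a coefficient.} Choose an integer $N\ge1$ such that $Nc_k$ and $N\alpha$ are integers, and set
\begin{align*}
R(d):=\prod_{j=1}^M(1+y_j/k)^{Nk}\,y_j^{N(1-\alpha)},\qquad Q(d;u):=R(d)\prod_{j=1}^MP_k(u_1y_j,u')^{Nc_k}.
\end{align*}
With $\kappa:=(N,\dots,N)$, one has $N\Psi_k(u)=\log\inf_dQ(d;u)/d^\kappa$. Lemma~\ref{Lemma:Capacity} gives, along the factorials,
\begin{align}\label{Eq:Tr}
\Psi_k(u)=\lim_r\frac1{Nr}\log T_r(u),\qquad T_r(u):=[d^{r\kappa}]\,Q(d;u)^r .
\end{align}
Each $T_r$ is a polynomial in $u$ with non-negative coefficients, and it is non-zero for large factorials $r$.

\emph{Step 3: stability.} The polynomial $Q$ need not be stable, because of the products $u_1y_j$. We remove them by setting
\begin{align*}
S(d,u):=u_1^{\deg R}\,Q(d/u_1;u)=\prod_{j=1}^M(u_1+y_j/k)^{Nk}\,y_j^{N(1-\alpha)}\,P_k(y_j,u')^{Nc_k}.
\end{align*}
No factor vanishes when all the $d_j$ and $u_i$ are in the upper half-plane, so $S$ is stable. By (A1), the polynomial
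\begin{align*}
[d^{r\kappa}]\,S^r=u_1^{\,r(\deg R-NM)}\,T_r(u)
\end{align*}
is stable or zero. Thus $T_r$ is stable whenever it is non-zero, and \eqref{Eq:Tr} gives $\Psi_k\in\Pe_n$.

\emph{Step 4: general $\omega$.} Every GGC is a limit in law of finite sums $\sum_\ell\lambda_\ell\gamma_\ell$, where $\lambda_\ell>0$ and the $\gamma_\ell$ are independent standard gamma variables with rational shapes in $(0,1]$. For such a sum, replace $Z_1$ by several identical coordinates, multiply the $\ell$-th one by $\gamma_\ell$, and add them with the coefficients $\lambda_\ell$. Each operation preserves $\Se$, by the case just treated and lemma~\ref{Lemma:Elementary}. So does the passage to the limit.
\end{proof}

\subsection{Proof of the representation \eqref{Eq:Stable}}\label{SubSec:Rep}

By lemma~\ref{Lemma:Elementary}, it is enough to show that $Z\in\Se$.

For the polymer \eqref{Def:Polymer}, suppose that $(1,Z_1,\dots,Z_{j-1})\in\Se$, which is true for $j=1$. Appending the coordinate $b_j+\sum_{i<j}a_{ij}Z_i$ is a non-negative linear map. Multiplying this coordinate by $\omega_j$ preserves $\Se$ by lemma~\ref{Lemma:Gamma}. By induction, $Z\in\Se$.

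For the SHE, suppose first that $\mu$ has finite support. By (B4), $Z$ is a limit in law of non-negative linear images of vectors \eqref{Def:Polymer} with lognormal weights. These weights are GGCs, so $Z\in\Se$. In general, $\Ze_\mu(t,x)=\int\Ze(0,a;t,x)\,\mu(da)$. By (B1), the integrand is $L^2$-continuous in $a$, with norm at most $C_t\,p_t(x-a)$. Truncating and discretising $\mu$ therefore approximates $Z$ in $L^2$, and $Z\in\Se$ again. \qed

\section{Two partition functions form a sum of independent random vectors}\label{Sec:Two}

\subsection{Prerequisites}

A smooth function $f$ on $(0,\infty)^2$ is \emph{completely monotone} if $(-\partial_u)^i(-\partial_v)^jf\ge0$ for all $i,j\ge0$. These functions are exactly the Laplace transforms of positive measures on $[0,\infty)^2$ (see \cite[\S~2]{SS}). The next lemma is a direct consequence of the theorems of Helton-Vinnikov and Stahl, and we claim no novelty for it.

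\begin{lemma}[Stable polynomials in two variables]\label{Lemma:Bivariate}
Let $P(u,v)$ be stable, with non-negative coefficients and $P(0,0)=1$. For every $c>0$, $P^{-c}$ is the Laplace transform of a probability measure on $[0,\infty)^2$.
\end{lemma}

\begin{proof}
By (A2), $P(u,v)=\det(I+uA+vB)$ with $A,B$ positive semidefinite. By the continuity theorem for Laplace transforms, we may suppose that $A$ and $B$ are positive definite. With $B':=A^{-1/2}BA^{-1/2}$,
\begin{align*}
\partial_u\log P=\tr\big(uI+A^{-1}+vB'\big)^{-1}=\int_0^\infty e^{-uy}\,\tr e^{-yA^{-1}-vyB'}\,dy .
\end{align*}
By (A3), the last trace is completely monotone in $v$ for each $y$. Hence $\partial_u\log P$ is completely monotone in $(u,v)$, and so is $\partial_v\log P$ by symmetry. For either first derivative, $-\partial P^{-c}=c\,(\partial\log P)\,P^{-c}$. The Leibniz rule and an induction on the order of the derivative then show that $P^{-c}$ is completely monotone. Its value at the origin is $1$.
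\end{proof}

\subsection{Proof of theorems~\ref{Thm:Stable} and~\ref{Thm:SHE}}

By \S~\ref{SubSec:Rep} and lemma~\ref{Lemma:Elementary}, $(Z_i,Z_j)\in\Se$. Its Laplace transform $L$ thus satisfies $L^{1/m}=\lim_kP_k^{-c_k/m}$, with $P_k$ as in lemma~\ref{Lemma:Bivariate}. This is a limit of Laplace transforms of probability measures, and it is continuous at the origin. So $L^{1/m}$ is the Laplace transform of a probability measure for every $m$, which completes the proof of theorem~\ref{Thm:Stable}.

For the SHE, the coordinates of this measure have no atom at $0$, since $\Ze_\mu>0$ a.s. This gives theorem~\ref{Thm:SHE}. \qed

\begin{remark}
By lemma~\ref{Lemma:Elementary}, the same proof applies to any two non-negative linear combinations of partition functions, such as a point-to-point and a point-to-line partition function.
\end{remark}

\section{Three and four points}\label{Sec:Failure}

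\subsection{Prerequisites}

In this section we use logarithmic variables. We call $\phi_Z(s):=\Lambda_Z(e^{s_1},\dots,e^{s_n})$ the \emph{exponent} of $Z$, and we write $\partial_i:=\partial/\partial s_i$. Multiplying the coordinates of $Z$ by positive constants only translates $\phi_Z$.

\begin{lemma}[A sign condition]\label{Lemma:Sign}
If $H(Z)$ is max-infinitely divisible, then
\begin{align}\label{Eq:Sign}
(-1)^{n-1}\partial_1\cdots\partial_n\phi_Z\ge0\qquad\text{on }\Rr^n .
\end{align}
\end{lemma}

\begin{proof}
By \eqref{Eq:Gumbel}, $s\mapsto e^{-\phi_Z(-s)/m}$ is a smooth distribution function. Hence $(-1)^n\partial_1\cdots\partial_ne^{-\phi_Z/m}\ge0$. Multiply by $m$ and let $m\to\infty$.
\end{proof}

Up to a positive factor, the left-hand side of \eqref{Eq:Sign} is the joint cumulant of $Z_1,\dots,Z_n$ under the law tilted by $\exp(-\sum_ie^{s_i}Z_i)$. We show that \eqref{Eq:Sign} fails in each case of theorem~\ref{Thm:Failure}.

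\subsection{Proof of theorem~\ref{Thm:Failure} (a)}

Let $C(\lambda)$ be the covariance of $\omega_1$ and $\omega_2$ under the law tilted by $e^{-Z_1-Z_2-\lambda Z_3}$. It is continuous on $[0,\infty)$, and $C(0)=0$. Condition \eqref{Eq:Sign} would make $C$ non-increasing.

For $\lambda>0$, the tilted law of $(\omega_1,\omega_2)$ has a density proportional to $g(\omega_1+\omega_2)$ with respect to the product law obtained for $\lambda=0$. Here $g(y):=\Ee\,e^{-\lambda y\omega_3}$ is strictly log-convex. Take two independent samples of this product law. Then $C(\lambda)$ is a positive multiple of the expectation of
\begin{align*}
(\omega_1-\omega_1')(\omega_2-\omega_2')\big(g(\omega_1+\omega_2)g(\omega_1'+\omega_2')-g(\omega_1+\omega_2')g(\omega_1'+\omega_2)\big).
\end{align*}
This quantity is non-negative, and it is positive when $\omega_1\ne\omega_1'$ and $\omega_2\neq\omega_2'$. Hence $C(\lambda)>0$, and \eqref{Eq:Sign} fails. \qed

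\subsection{Sending one point to infinity}

Fix $t>0$, and let $U(\tau,y;t,x):=\Ze(\tau,y;t,x)/p_{t-\tau}(x-y)$ be the normalised Green's function of Annex~\ref{Annex:SHE}. By (B2), the law of $U(0,a;t,x)$ does not depend on $(a,x)$. We denote its exponent by $\phi$, and we need three of its properties:
\begin{align}\label{Eq:phi}
\phi''>0,\qquad\phi^{(k)}(s)\underset{s\to-\infty}{\sim}e^s\quad(k\ge0),\qquad\phi(s)=O(s^{5/2})\quad(s\to+\infty).
\end{align}

For the first, take $n=1$ in \eqref{Eq:Stable}. The $P_k$ have negative real zeros, so the law is a GGC. Thorin's representation \cite[\S~3.1]{BonBook} gives $\phi(s)=\beta e^s+\int\log(1+e^s/\lambda)\,\Theta(d\lambda)$, where $\beta\ge0$ and the measure $\Theta\ge0$ are not both zero. This function has a positive second derivative. The second property holds because $U$ has mean $1$ and moments of all orders. The third follows from $e^{-\phi(s)}\ge e^{-1}\Pp(U\le e^{-s})$ and (B5).

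Gu and Pu \cite{GP} proved that the covariance of $\log\Ze_{\delta_0}(t,0)$ and $\log\Ze_{\delta_0}(t,x)$ is equivalent to $t/x$. We need a version of this for joint Laplace transforms. As in \cite{CKNP,GP}, it comes from the Clark-Ocone formula.

\begin{shaded}
\begin{lemma}[A distant point differentiates the exponent]\label{Lemma:Far}
Let $\psi(s)$ be the exponent of $(U_i)_{i\le n}$, where $U_i:=U(0,a_i;t,x_i)$. Let $b\ge\max_ia_i$ and $V_x:=U(0,b;t,x)$. Let $W_x\ge0$ be random variables with $\Ee W_x=o(1/|x|)$. Denote by $\psi_x(s,r,\rho)$ the exponent of $(U_1,\dots,U_n,V_x+e^\rho W_x)$ at $(s,r)$. Then, as $x\to+\infty$,
\begin{align}\label{Eq:Far}
\frac{|x|}t\big(\psi_x(s,r,\rho)-\psi(s)-\phi(r)\big)\longrightarrow-\phi'(r)\sum_{i\,:\,a_i=b}\partial_i\psi(s)
\end{align}
locally uniformly, together with all derivatives in $(s,r,\rho)$. The same holds as $x\to-\infty$ if instead $b\le\min_ia_i$.
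\end{lemma}
\end{shaded}

\begin{proof}
By reflection, it is enough to treat $x\to+\infty$. Let $s_i,r,\rho$ be complex, with imaginary parts in $(-\pi/4,\pi/4)$. Set
\begin{align*}
u_i:=e^{s_i},\qquad v:=e^r,\qquad F:=e^{-\sum_iu_iU_i},\qquad K:=e^{-vV_x}.
\end{align*}
The term $W_x$ changes the joint Laplace transform by at most $|e^{r+\rho}|\,\Ee W_x=o(1/x)$. We will show that $\frac xt\big(\Ee[FK]-\Ee F\,\Ee K\big)$ is locally bounded in $(s,r)$, uniformly for large $x$, and converges to
\begin{align}\label{Eq:CovLimit}
\sum_{i\,:\,a_i=b}\Ee[u_iU_iF]\ \Ee[vV_xK].
\end{align}
Neither $\Ee K$ nor $\Ee[vV_xK]$ depends on $x$. By Vitali's theorem, the convergence is then locally uniform. Near the real points, divide by $\Ee F\,\Ee K\neq0$ and take logarithms. This gives \eqref{Eq:Far} in a complex neighbourhood of these points, hence with all derivatives.

Set $\sigma:=\tau(t-\tau)/t$, $\ell_i:=a_i+\tau(x_i-a_i)/t$ and $\ell:=b+\tau(x-b)/t$. By (B3) and the chain rule,
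\begin{align*}
\frac xt\big(\Ee[FK]-\Ee F\,\Ee K\big)=\sum_i\int_{(0,t)\times\Rr}\Ee\big[A_i(\tau,y)B(\tau,y)\big]\,\nu_i(d\tau,dy),
\end{align*}
where
\begin{align*}
A_i(\tau,y)&:=\Ee\big[u_iF\,U(0,a_i;\tau,y)\,U(\tau,y;t,x_i)\,\big|\,\Fe_\tau\big],\\
B(\tau,y)&:=\Ee\big[vK\,U(0,b;\tau,y)\,U(\tau,y;t,x)\,\big|\,\Fe_\tau\big],\\
\nu_i(d\tau,dy)&:=\frac xt\,p_\sigma(y-\ell_i)\,p_\sigma(y-\ell)\,d\tau\,dy .
\end{align*}
By (B1), $\|A_i\|_2\le C_t|u_i|$ and $\|B\|_2\le C_t|v|$.

\emph{The measures $\nu_i$.} The $\tau$-marginal of $\nu_i$ is $\frac xt\,p_{2\sigma}(\ell-\ell_i)\,d\tau$. Moreover,
\begin{align*}
\ell-\ell_i=(b-a_i)\frac{t-\tau}t+\frac{\tau\zeta}t,\qquad\zeta:=x-x_i>0 .
\end{align*}
If $a_i=b$, the substitution $w:=\tau\zeta^2/(4t(t-\tau))$ turns this marginal into
\begin{align}\label{Eq:Marginal}
\frac x\zeta\cdot\frac{e^{-w}\,dw}{\sqrt{\pi w}\,(1+4tw/\zeta^2)},\qquad w>0 .
\end{align}
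So the mass of $\nu_i$ tends to $1$, and $x^2\tau$ is tight under $\nu_i$. Given $\tau$, the variable $y$ is Gaussian with mean $(\ell+\ell_i)/2$ and variance $\sigma/2$. Hence $\tau$, $y-b$ and $y-\ell$ all tend to $0$ in $\nu_i$-measure.

If $a_i<b$, the cross term in $(\ell-\ell_i)^2/4\sigma$ shows that the marginal is at most \eqref{Eq:Marginal} multiplied by $e^{-(b-a_i)\zeta/2t}$. So the mass of $\nu_i$ tends to $0$. The two cases together give the local bound.

\emph{The integrands.} Suppose that $a_i=b$, and let $(\tau,y)\to(0,b)$. By (B1), $U(0,b;\tau,y)\,U(\tau,y;t,x_i)\to U_i$ in $L^2$. The $\sigma$-field $\bigcap_{\tau>0}\Fe_\tau$ is trivial, so backward martingale convergence gives $A_i(\tau,y)\to\Ee[u_iU_iF]$ in $L^2$.

By (B2), $B(\tau,y)$ has the law of the same expression for $b=x=0$, evaluated at $(\tau,y-\ell)$. The previous argument therefore gives $\|B(\tau,y)-\Ee[vV_xK]\|_2\to0$ as $(\tau,y-\ell)\to(0,0)$, uniformly in $x$. This proves the convergence to \eqref{Eq:CovLimit}.
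\end{proof}

\subsection{Proof of theorem~\ref{Thm:Failure} (b)}

Set $\mu_\rho:=\delta_{-1}+e^\rho\delta_1$, so that
\begin{align}\label{Eq:TwoDirac}
\Ze_{\mu_\rho}(t,x)=p_t(x+1)\,U(0,-1;t,x)+e^\rho p_t(x-1)\,U(0,1;t,x).
\end{align}
Let $\Phi_x(s,r,\rho)$ be the exponent at $(s,r)$ of the pair
\begin{align*}
\big(\Ze_{\mu_\rho}(t,0)/p_t(1),\ \Ze_{\mu_\rho}(t,x)/p_t(x+1)\big).
\end{align*}
Suppose that \eqref{Eq:Sign} holds for $\Ze_{\mu_0}(t,\cdot)$ at all triples of points $x<0<x'$.

First let $x'\to+\infty$. By \eqref{Eq:TwoDirac}, $\Ze_{\mu_0}(t,x')/p_t(x'-1)$ equals $U(0,1;t,x')$ plus a positive term of mean $e^{-2x'/t}$. Apply lemma~\ref{Lemma:Far} with $b=1$ to the four variables $U(0,\pm1;t,0)$ and $U(0,\pm1;t,x)$. The sum of derivatives in \eqref{Eq:Far} is then $\partial_\rho\Phi_x$. As $\phi''>0$, condition \eqref{Eq:Sign} becomes in the limit
\begin{align}\label{Eq:Stepb}
-\partial_s\partial_r\partial_\rho\Phi_x(s,r,0)\ge0\qquad\text{for all }x<0 .
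\end{align}

Now let $x\to-\infty$, and let $\chi$ be the exponent of $(U_-,U_+)$, where $U_\pm:=U(0,\pm1;t,0)$. Lemma~\ref{Lemma:Far}, with $b=-1$ and $W_x=e^{2x/t}U(0,1;t,x)$, gives
\begin{align*}
\frac{|x|}t\big(\Phi_x(s,r,\rho)-\chi(s,s+\rho)-\phi(r)\big)\longrightarrow-\phi'(r)\,(\partial_1\chi)(s,s+\rho).
\end{align*}
By \eqref{Eq:Stepb}, the function $s\mapsto(\partial_1\partial_2\chi)(s,s)$ is non-decreasing.

As $s\to-\infty$, this function is equivalent to $-e^{2s}\Cov(U_-,U_+)$. The covariance is positive, because the chaos kernels of $U_\pm$ are positive. So the function tends to $0$ at $-\infty$ and takes negative values, a contradiction. \qed

\subsection{Proof of theorem~\ref{Thm:Failure} (c)}

For $\mathbf x=(x_1<\dots<x_n)$, let $\phi_{\mathbf x}$ be the exponent of $(U(0,0;t,x_i))_{i\le n}$, and set $E:=\partial_1+\dots+\partial_n$. For a real polynomial $q(z)$, consider the property
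\begin{align*}
\mathrm{Pos}(n,q):\qquad(-1)^{n-1}\partial_1\cdots\partial_n\,q(E)\,\phi_{\mathbf x}\ge0\quad\text{on $\Rr^n$, for all }x_1<\dots<x_n .
\end{align*}
We must disprove $\mathrm{Pos}(4,1)$.

\emph{Step 1: removing a point.} Use lemma~\ref{Lemma:Far} with $a_i=b=0$ and $W_x=0$. Apply the operator $(-1)^n\partial_1\cdots\partial_n\partial_r\,q(E+\partial_r)$ to \eqref{Eq:Far}. It annihilates $\psi(s)$ and $\phi(r)$. Expanding $q(E+\partial_r)$ by Taylor's formula and dividing by $\phi''(r)>0$, we get, for all $n\ge1$ and $r\in\Rr$,
\begin{align}\label{Eq:Reduction}
\mathrm{Pos}(n+1,q)\ \Longrightarrow\ \mathrm{Pos}\Big(n,\ z\sum_{j\ge0}\frac{q^{(j)}(z)}{j!}\,\frac{\phi^{(j+2)}(r)}{\phi''(r)}\Big).
\end{align}

\emph{Step 2: choosing $r$.} Let $\theta:=\phi'''/\phi''$, so that $\phi^{(4)}/\phi''=\theta'+\theta^2$. By \eqref{Eq:phi}, $\theta\to1$ at $-\infty$. Fix $k\ge2$. If we had $\theta>1/k$ everywhere, then $\phi''$, and hence $\phi$, would grow exponentially. This is excluded by \eqref{Eq:phi}. So there is a smallest $r_k$ with $\theta(r_k)=1/k$, and at this point $\theta'(r_k)\le0$. Thus
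\begin{align*}
\frac{\phi'''(r_k)}{\phi''(r_k)}=\frac1k,\qquad\eta_k:=\frac{\phi^{(4)}(r_k)}{\phi''(r_k)}\le\frac1{k^2}.
\end{align*}

\emph{Step 3: from four points to one.} Suppose that $\mathrm{Pos}(4,1)$ holds. By \eqref{Eq:Reduction}, we get $\mathrm{Pos}(3,z)$, and then $\mathrm{Pos}(2,z^2+z/k)$ for all $k\ge2$. Letting $k\to\infty$ gives $\mathrm{Pos}(2,z^2)$. A last application of \eqref{Eq:Reduction} gives $\mathrm{Pos}(1,z^3+2z^2/k+\eta_kz)$, that is,
\begin{align*}
0\le\phi^{(4)}+\frac2k\phi'''+\eta_k\phi''\le\phi^{(4)}+\frac2k\phi'''+\frac1{k^2}\phi''\qquad\text{on }\Rr .
\end{align*}
Hence $\phi^{(4)}\ge0$, so $\phi'''$ is non-decreasing. It is positive near $-\infty$ by \eqref{Eq:phi}. Therefore
\begin{align*}
\liminf_{s\to+\infty}\phi(s)/s^3>0,
\end{align*}
which contradicts $\phi(s)=O(s^{5/2})$. \qed

\section{The profile is not a sum of independent processes}\label{Sec:Indec}

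\subsection{Prerequisites}

Write $\Ze:=\Ze_{\delta_0}$. A small spatial increment of $\Ze$ is close to $\Ze(t,x)$ times a Gaussian increment; see \cite{FKM,QR}. We prove the form of this known fact that we need.

\begin{lemma}[Small increments]\label{Lemma:Local}
Fix $t>0$ and $x\in\Rr$, and set $D_\eps:=\eps^{-1/2}(\Ze(t,x+\eps)-\Ze(t,x))$. For every square integrable function $\Xi$ of the noise, as $\eps\to0^+$,
\begin{align*}
\Ee[\Xi D_\eps]\to0,\qquad\Ee[\Xi D_\eps^2]\to\Ee[\Xi\,\Ze(t,x)^2].
\end{align*}
\end{lemma}

\begin{proof}
Set $k_\eps(\tau,y):=\eps^{-1/2}(p_{t-\tau}(x+\eps-y)-p_{t-\tau}(x-y))$ for $\tau<t$. The mild form of \eqref{Eq:SHE} reads
\begin{align*}
D_\eps=O(\sqrt\eps)+\int_0^t\!\!\int_\Rr k_\eps\,\Ze\,d\xi .
\end{align*}
On $(-\infty,t)\times\Rr$, one has $\iint k_\eps^2=\eps^{-1}\int_0^\infty(p_w(0)-p_w(\eps))\,dw=1$. By Brownian scaling, this unit mass concentrates at $(t,x)$ as $\eps\to0$. In particular, $k_\eps\to0$ weakly in $L^2$.

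Fix $\delta\in(0,t)$, and set $N_\eps:=\int_{t-\delta}^t\int_\Rr k_\eps\,d\xi$ and $A:=\Ze(t-\delta,x)$. By the Burkholder and Minkowski inequalities, with an absolute constant $C$,
\begin{align*}
\|D_\eps-AN_\eps\|_4^2\le O(\eps)+C\int_0^{t-\delta}\!\!\int_\Rr k_\eps^2\,\|\Ze\|_4^2+C\int_{t-\delta}^t\int_\Rr k_\eps^2\,\|\Ze-A\|_4^2 .
\end{align*}
In the first integral, $k_\eps^2=O_\delta(\eps)$ and $\|\Ze(\tau,y)\|_4\le C_tp_\tau(y)$ by (B1), so this integral tends to $0$. The second tends to $\|\Ze(t,x)-A\|_4^2$, which is small with $\delta$. It is thus enough to prove the lemma with $AN_\eps$ and $A$ in place of $D_\eps$ and $\Ze(t,x)$.

The variables $N_\eps$ and $N_\eps^2-\Ee N_\eps^2$ belong to the first and second Wiener chaos, and their kernels tend weakly to $0$. So they tend weakly to $0$ in $L^2$, and also in $L^3$, where they are bounded. Since $\Xi A$ and $\Xi A^2$ belong to $L^{3/2}$ and $\Ee N_\eps^2\to1$, the result follows.
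\end{proof}

\subsection{Proof of theorem~\ref{Thm:Indec}}

Independent summands of a variable in $L^4$ are in $L^4$. After centring $X$ and $Y$, we may thus suppose that $W:=p_t+X+Y$ has the law of $\Ze(t,\cdot)$ on $I$.

Fix $x\in I$, and write $\Delta f:=\eps^{-1/2}(f(x+\eps)-f(x))$. By independence and centring,
\begin{align*}
\Ee\big[X(x)Y(x)\,W(x)^2\big]&=2\Var X(x)\,\Var Y(x),\\
\Ee\big[X(x)Y(x)\,(\Delta W)^2\big]&=2\,\Ee[X(x)\Delta X]\,\Ee[Y(x)\Delta Y]=2\,\Ee[X(x)\Delta W]\,\Ee[Y(x)\Delta W].
\end{align*}
The conditional expectations of $X(x)$, $Y(x)$ and $X(x)Y(x)$ given $W$ are square integrable functions of $W$. Apply lemma~\ref{Lemma:Local} to the same functions of $\Ze(t,\cdot)$. As $\eps\to0$, the left-hand side of the second line tends to that of the first, and its right-hand side tends to $0$. Hence
\begin{align*}
\Var X(x)\,\Var Y(x)=0\qquad\text{for all }x\in I .
\end{align*}

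An increment of $X$ or $Y$ has a variance at most that of the corresponding increment of $W$. So both variances are continuous in $x$, by (B1). Their sum $\Var\Ze(t,x)$ is positive. Their zero sets are therefore disjoint, closed in $I$, and cover $I$. As $I$ is connected, one of them equals $I$. \qed

\subsection{Discussion}

Theorems~\ref{Thm:SHE}, \ref{Thm:Stable} and~\ref{Thm:Failure} give the exact number of points, namely two, when all graphs or all admissible initial conditions are allowed. For $\mu=\delta_0$, the largest $n$ such that all $n$-point laws at time $t$ are infinitely divisible is $2$ or $3$. We have not been able to decide which.

\begin{question}
Is $(\Ze_{\delta_0}(t,x_i))_{i\le3}$ infinitely divisible for all $t>0$ and all $x_1<x_2<x_3$?
\end{question}

Started from three points, the reduction \eqref{Eq:Reduction} only gives $\phi'''\ge0$, which is compatible with the exponent $5/2$.

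\appendix

\section{Stable polynomials}\label{Annex:Stable}

\begin{enumerate}
\item[(A1)] Differentiating a stable polynomial in one variable, or setting one variable to $0$, gives a stable polynomial or $0$ \cite[lem.~2.4]{Wagner}. Hence so does the extraction of the coefficient of a monomial in some of the variables.

\item[(A2)] \emph{If $P(u,v)$ is stable, with non-negative coefficients and $P(0,0)=1$, then $P=\det(I+uA+vB)$ for some positive semidefinite real matrices $A,B$.}

Indeed, the homogenisation $P_H(w,u,v)$ is stable \cite[thm.~4.5]{BBL}. For real $(w,u,v)$ and $\eps>0$, the polynomial $z\mapsto P_H(w+z,u+\eps z,v+\eps z)$ thus has only real zeros. Its limit as $\eps\to0$ is monic, and has only real zeros by Hurwitz's theorem. So $P_H$ is hyperbolic in the direction $(1,0,0)$, where it equals $1$. By the Helton-Vinnikov theorem \cite{HV,LPR}, such a ternary form equals $\det(wI+uA+vB)$ with $A,B$ real symmetric. These matrices have no negative eigenvalue, because $P>0$ on $[0,\infty)^2$.

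\item[(A3)] Stahl's theorem \cite{Stahl}, formerly the Bessis-Moussa-Villani conjecture: \emph{if $C$ is Hermitian and $B$ is positive semidefinite, then $v\mapsto\tr e^{C-vB}$ is the Laplace transform of a positive measure on $[0,\infty)$.}
\end{enumerate}

\section{The stochastic heat equation}\label{Annex:SHE}

Let $\Ze(\tau,y;t,x)$, for $\tau<t$, be the solution of the SHE started from $\delta_y$ at time $\tau$. It is a.s.\ positive, and it is given by a Wiener chaos series with positive kernels. One has $\Ze_\mu(t,x)=\int\Ze(0,a;t,x)\,\mu(da)$. Set $U(\tau,y;t,x):=\Ze(\tau,y;t,x)/p_{t-\tau}(x-y)$, and let $\Fe_\tau$ be generated by the noise on $[0,\tau]\times\Rr$. For these facts and (B1)--(B3), see \cite{AKQ2,AJRS,CKNP}.

\begin{enumerate}
\item[(B1)] $\Ee U=1$. For all finite $m\ge1$ and $T$, the field $U$ is bounded and continuous in $L^m$ on $\{0\le\tau<t\le T,\ x,y\in\Rr\}$. Moreover, $\|U-1\|_m\to0$ as $t-\tau\to0$, uniformly in $x,y$.

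\item[(B2)] For $a,c\in\Rr$, the map $(\tau,y)\mapsto(\tau,y+a+c\tau)$ preserves the law of the noise and the filtration. It transforms the field $U$ into $U(\tau,y+a+c\tau;\,t,x+a+ct)$.

\item[(B3)] The Malliavin derivative of $U(0,a;t,x)$ is, for $0<\tau<t$,
\begin{align*}
\mathcal D_{\tau,y}U(0,a;t,x)=p_{\tau(t-\tau)/t}\Big(y-a-\frac\tau t(x-a)\Big)\,U(0,a;\tau,y)\,U(\tau,y;t,x).
\end{align*}
For $\Fe_t$-measurable $F,K\in\mathbb D^{1,2}$, the Clark-Ocone formula gives
\begin{align*}
\Ee[FK]-\Ee F\,\Ee K=\int_0^t\!\!\int_\Rr\Ee\Big[\Ee[\mathcal D_{\tau,y}F\,|\,\Fe_\tau]\ \Ee[\mathcal D_{\tau,y}K\,|\,\Fe_\tau]\Big]\,dy\,d\tau .
\end{align*}

\item[(B4)] The finite-dimensional laws of $(a,t,x)\mapsto\Ze(0,a;t,x)$ are limits of those of deterministically rescaled point-to-point partition functions of the nearest-neighbour polymer in dimension $1+1$ with i.i.d.\ lognormal weights. This is \cite[thm.~2.7]{AKQ} for Gaussian disorder, extended to all times by Brownian scaling.

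\item[(B5)] For each $t>0$, there is $C_t$ such that $\Pp(U(0,0;t,0)\le e^{-s})\ge\exp(-C_ts^{5/2})$ for large $s$ \cite[thm.~1.1, (1.5)]{CG}.
\end{enumerate}

\end{document}
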